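# Excess Risk of Synthetic Data Augmentation: A Short Proof by Monotone Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small sample of curves can be enlarged with draws from a generator fitted to that same sample. Qi, Dai and Zhu (2026) bound the excess risk of the resulting estimator, with exponential tails and no sample splitting. Their proof centers at a random minimizer, slices the parameter space, and applies to every slice a bracketing inequality quoted from earlier work. We prove their theorem, with all its constants, from the scalar Bernstein inequality. Only lower deviations of the empirical risk matter, and a chain of increasing lower brackets has nonnegative links, whose lower tails are sub-Gaussian. This removes the adaptive truncation behind the usual bracketing inequalities. The resulting bound holds for each function with its own variance, so slicing is unnecessary as well. Every inequality used is proved in full.

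*Keywords:* Bernstein inequality; Bracketing entropy; Chaining; Synthetic data augmentation; Wasserstein distance.

## 1 Introduction

When labelled curves are scarce, a class-conditional generator can supply more of them, and a learner can be trained on the real and generated curves together. Tian and Shen (2026) bound the excess risk of such a learner when separate parts of the sample serve the generator and the downstream fit. Qi, Dai and Zhu (2026), henceforth QDZ, allow the whole sample to serve both. Their Theorem 3.3 is the subject of this paper. It is the central result of their theory: their imbalanced-classification bound is a special case, and their two theorems on synthetic volume need only a coupling inequality and calculus.

Two things make the existing proof heavy. First, the estimator is compared with the minimizer of a risk that depends on the generator. This random center must be related back to the target, and the parameter space is then cut into random dyadic slices around it. Second, each slice is handled by a bracketing inequality in the style of Shen and Wong (1994), which QDZ quote from Tian and Shen (2026) without proof.

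The quoted inequality holds much of the difficulty. Brackets that are narrow in $L^2$ need not be uniformly narrow, so the usual proofs of such inequalities truncate the chain adaptively, with a threshold tuned at each scale (Ossiander 1987; Pollard 2002). The argument closest to ours is that of van de Geer and Lederer (2013, Section 6.1). They take running maxima of lower brackets, as we do, and then truncate. We observe that the links of this chain are nonnegative, so the lower-tail inequality for nonnegative variables (Maurer 2003) applies to them as they stand. We know of no earlier use of this observation, although both of its ingredients are known.

The paper contributes the following.

(i) *Chaining.* We give a short proof, without truncation, of a uniform Bernstein inequality under bracketing entropy.

(ii) *Augmentation.* We deduce the theorem of QDZ by applying this inequality twice to one nonrandom class. No slices, mixture couplings or outside empirical-process results are used.

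(iii) *Hypotheses.* The proof needs only the first of the entropy conditions that QDZ impose slice by slice, and only for the loss class.

From QDZ we keep the idea of treating the real and synthetic observations separately, the latter conditionally on the former. We also follow them and Tian and Shen (2026) in comparing moments through $W_1$. Comparing an empirical minimizer with the best rule in its class is standard.

Section 2 describes the estimator and the chaining idea, Section 3 states the results, and Section 4 compares the two proofs. Appendix A contains additional remarks and all proofs.

## 2 Methodology

Section 2.1 recalls the model of QDZ, and Section 2.2 explains how we control its empirical process. We write $Pf:=\int f\,dP$.

### 2.1 Training on Real and Synthetic Curves

**Setting.** An observation $Z=(Y,X)$ consists of a label $Y\in\{0,\dots,K-1\}$ and a curve $X$. It takes values in a Polish space $(\mathcal Z,d_Z)$ and has law $F=\sum_k\pi_kF_k$, where $\pi_k>0$ and $F_k$ is the law given $Y=k$.

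The real sample $Z^{(n)}=(Z_1,\dots,Z_n)$ is i.i.d. from $F$. A generator fitted to it produces laws $\widetilde F_k$. Given $Z^{(n)}$, the synthetic observations $\widetilde Z_{kj}\sim\widetilde F_k$, $1\le j\le m_k$, are independent. Put
$$m:=\sum_km_k\ge1,\qquad N:=m+n,\qquad a_k:=m_k/m,\qquad \widetilde F:=\sum_ka_k\widetilde F_k.$$

Generation error is measured by the Wasserstein distance $W_1$ for $d_Z$. We use only the inequality $|P\varphi-P'\varphi|\le\operatorname{Lip}(\varphi)\,W_1(P,P')$, which follows by integrating against a coupling.

**Estimator and risk.** The estimator $\widehat\theta$ minimizes over $\Theta$ the pooled loss
$$L_{m,n}(\theta):=\frac1N\Big[\sum_{i=1}^n\ell(\theta,Z_i)+\sum_{k}\sum_{j=1}^{m_k}\ell(\theta,\widetilde Z_{kj})\Big].$$
It is evaluated under a law $Q$ with class probabilities $q_k$. Write $R_Q(\theta):=Q\,\ell(\theta,\cdot)$ and $\rho(\theta,\theta'):=R_Q(\theta)-R_Q(\theta')$. The rules $\theta_Q$ and $\theta_0$ minimize $R_Q$ over $\Theta$ and over all measurable rules, respectively.

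**Blocks.** The index $b\in\{\mathrm{real},\mathrm{syn}\}$ labels the two parts of the training set. Their sizes and average laws are
$$(n_{\rm real},P_{\rm real}):=(n,F),\qquad (n_{\rm syn},P_{\rm syn}):=(m,\widetilde F).$$

### 2.2 Monotone Chaining

**Notation.** Let $X_1,\dots,X_n$ be any independent variables, and let $P$ be the average of their laws. Write
$$\nu(f):=Pf-\frac1n\sum_{i=1}^nf(X_i),\qquad \|f\|:=(Pf^2)^{1/2},\qquad \operatorname{sd}(f):=\|f-Pf\|.$$
A $u$-bracket is a set $\{f:l\le f\le l'\}$, where $l,l'$ are measurable and $\|l'-l\|\le u$. The entropy $H(u,\mathcal F,P)$ is the logarithm of the least number of $u$-brackets that cover $\mathcal F$.

**Why truncation is unnecessary.** A poor rule is selected only if its empirical excess loss falls well below its mean. We therefore need only an upper bound on $\nu(f)$. Approximate $f$ from below by $f_0\le f_1\le\dots\le f_J\le f$, using finer and finer brackets. Then
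$$\nu(f)\le\nu(f_0)+\sum_{j=1}^J\nu(f_j-f_{j-1})+P(f-f_J).$$
Each link $f_j-f_{j-1}$ is nonnegative, so an unusually large observed value can only decrease its contribution. The upper tail of that contribution is controlled by the $L^2$ norm alone. The range of $f$ enters once, through $f_0$.

## 3 Theoretical Results

Lemma 3.1 makes the preceding idea quantitative, and Theorem 3.1 is the risk bound. Both are proved in Appendix A.2.

### 3.1 A Uniform Bernstein Inequality

**Lemma 3.1.** *In the setting of Section 2.2, let $\mathcal F$ be a class of measurable functions with $|f|\le U$. Let $t>0$ and $0<\zeta\le\sigma/4$, and suppose that*
$$I:=\frac1{\sqrt n}\int_{\zeta/2}^{\sigma}H^{1/2}(u,\mathcal F,P)\,du<\infty .$$
*Put $w:=t+24I/\sigma$. Outside an event of probability at most $4e^{-nt^2/2}$,*
$$\nu(f)\le\big(\operatorname{sd}(f)+\sigma\big)w+\frac{Uw^2}3+\zeta\qquad\text{for all }f\in\mathcal F.$$

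The scale $\sigma$ need not bound the standard deviations in $\mathcal F$. A single application therefore covers rules at every level of excess risk.

### 3.2 Augmentation: The Excess-Risk Bound

**Indices.** Let $\tau_k$ be the generation rate of class $k$, which QDZ write as $\tau_{k,\pi_kn}$, and let $\widetilde a_k:=(m_k+\pi_kn)/N$. With $M$ as in Assumption 3.3 below, their domain-adaptation, generation-error and allocation-mismatch indices are
$$D:=\sum_k|\widetilde a_k-q_k|,\qquad G:=\frac mN\sum_ka_k\tau_k,\qquad A:=\frac M2\sum_k|a_k-\pi_k|.$$

**Assumption 3.1.** $Q=\sum_kq_kF_k$.

**Assumption 3.2.** Each $\ell(\theta,\cdot)$, $\theta\in\Theta$, is $\beta$-Lipschitz with values in $[0,U]$.

**Assumption 3.3.** $F$ is concentrated on a set of diameter at most $M<\infty$.

**Assumption 3.4.** For some $c_v>0$ and all $\theta\in\Theta$, $\operatorname{Var}_F[\ell(\theta,\cdot)-\ell(\theta_0,\cdot)]\le c_v\,\rho(\theta,\theta_0)$.

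**Assumption 3.5.** For some $c_g>0$ and all $k$, $\mathbb P\big(W_1(\widetilde F_k,F_k)>\tau_k\big)\le\exp(-c_g\pi_kn\tau_k)$.

**Constants.** Fix $\gamma\in(0,1)$, the $\gamma_B$ of QDZ, and positive shares with $\lambda_{\rm real}+\lambda_{\rm syn}=1$. Define
$$c_e:=2+2U+2\beta,\qquad V:=4c_vc_e+8U\beta\Big(\frac Nm+1\Big),\qquad c_{d'}:=\frac{2}{\min_b\lambda_b}\,\max_b\Big(\frac{4n_bV}{\lambda_bN}+\frac U3\Big).$$
In the notation of QDZ, $V=4c_v+c_{v2}$, and $c_e$ and $c_{d'}$ are exactly their constants. For a level $\varepsilon>0$ put
$$\sigma:=\sqrt{V\varepsilon},\qquad \eta_b:=\lambda_bN\varepsilon/n_b .$$

**Assumption 3.6.** Let $\mathcal L:=\{\ell(\theta,\cdot):\theta\in\Theta\}$. There is a number $\delta_{m+n}$ such that, for every positive $\varepsilon\ge\delta_{m+n}$ and both blocks, almost surely
$$\int_{\gamma\eta_b/8}^{\sigma}H^{1/2}(u,\mathcal L,P_b)\,du\le\frac{\gamma^{3/2}\sqrt{n_b}\,\eta_b}{210}.\tag{1}$$
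Nothing is required if the lower limit exceeds the upper one.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.6 hold, that $\widehat\theta$, $\theta_Q$ and $\theta_0$ exist, and that*
$$\gamma\ge\frac{UN}{c_v}\max_b\frac{\lambda_b}{n_b}.\tag{2}$$
*Then, for every positive $\varepsilon\ge\max\{\rho(\theta_Q,\theta_0),\delta_{m+n},D,G,A\}$,*
$$\mathbb P\big(\rho(\widehat\theta,\theta_0)\ge c_e\varepsilon\big)\le8\exp\Big(-\frac{(1-\gamma)N\varepsilon}{c_{d'}}\Big)+\sum_k\exp(-c_g\pi_kn\tau_k).$$
*Here $\mathbb P$ is the joint law of the real and synthetic observations. It is read as outer probability if $\widehat\theta$ is not measurable.*

The conclusion is that of Theorem 3.3 of QDZ, and their hypotheses imply ours (Remark A.1). Their theorem thus follows at full strength, and so does its special case, their Theorem 3.4(a).

## 4 Discussion

The risk bound rests on one scalar inequality, one monotone chain, and a computation of a mean and a variance. Table 1 lists what these replace.

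**Table 1. Ingredients of the two proofs.**

| Ingredient | QDZ | This paper |
|---|---|---|
| Uniform deviations | Quoted bracketing inequality | Lemma 3.1, proved without truncation |
| Center | Random minimizer of the mixed risk | The fixed rule $\theta_Q$ |
| Function classes | One per block and slice | One |
| Localization | Dyadic slicing | None |
| Synthetic variance | Mixture-coupling and variance-correction lemmas | One Lipschitz test function |

Like the original result, Theorem 3.1 takes the generation rates $\tau_k$ as given. We do not address how to establish them for a particular generator.

## Appendix A. Supplement to the Theoretical Results

A.1 relates our hypotheses to those of QDZ, and A.2 gives the proofs.

### A.1 Additional Remarks

**Remark A.1 (the original hypotheses).** Assumptions 3.7–3.11 of QDZ contain our Assumptions 3.1–3.5, and (2) is their Bernstein-range condition. Their Assumption 3.12, spelled out in their Appendix C.1.3, gives almost surely
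$$\int_{\gamma2^l\eta_b/8}^{\sqrt{(2^{l+2}c_v+c_{v2})\varepsilon}}H^{1/2}(u,\mathcal C_b,P_b)\,du\le\frac{\gamma^{3/2}\sqrt{n_b}\,2^l\eta_b}{210}$$
for all integers $l\ge0$ and all $\varepsilon\ge\delta_{m+n}=C_\theta\min(m,n)^{-\alpha}$. Here $\mathcal C_{\rm real}=\mathcal L-\mathcal L$ and $\mathcal C_{\rm syn}=\mathcal L-\ell(\bar\theta,\cdot)$, where $\bar\theta$ is their random center. Each class contains a translate of $\mathcal L$, and translation preserves bracketing entropy. The case $l=0$ therefore implies (1).

**Remark A.2 (the entropy constant).** The corresponding condition of Tian and Shen (2026, Eq. (2)) has $2^{10}$ where QDZ print $210$. The value $210$ gives the weaker hypothesis, so our proof covers both.

### A.2 Proofs

#### A.2.1 Auxiliary Result

We use the notation of Section 2.2. The following is the classical one-sided Bernstein inequality (see Boucheron et al. 2013, Chapter 2). The case $B=0$ is the inequality of Maurer (2003).

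**Lemma A.1.** *Let $g$ be bounded and measurable, with $g\ge-B$ for some $B\ge0$. For every $t\ge0$,*
$$\mathbb P\big(\nu(g)>\|g\|t+Bt^2/6\big)\le e^{-nt^2/2}.$$

*Proof.* We may assume $t>0$ and $\|g\|>0$. Define $\mu$ by $1/\mu=\|g\|/t+B/3$, so that $\mu B<3$. For $y\le\mu B$,
$$e^y\le1+y+\frac{y^2}{2(1-\mu B/3)}.$$
This follows from Taylor's formula when $y\le0$, and from $k!\ge2\cdot3^{k-2}$ when $y>0$. Take $y=-\mu g(X_i)$, and use $1+x\le e^x$ and independence:
$$\mathbb Ee^{n\mu\nu(g)}\le\exp\Big(\frac{n\mu^2\|g\|^2}{2(1-\mu B/3)}\Big)=e^{n\mu\|g\|t/2}.$$
By Markov's inequality, the probability is at most $\exp\{-n\mu(\|g\|t/2+Bt^2/6)\}=e^{-nt^2/2}$. ∎

#### A.2.2 Proof of Lemma 3.1

We may assume $nt^2/2\ge\ln4$, since otherwise the probability bound exceeds one. Abbreviate $H(u):=H(u,\mathcal F,P)$.

*Step 1 (the chain).* Choose the integer $J\ge0$ with $\sigma/8<2^J\zeta\le\sigma/4$. For $0\le j\le J$ put $u_j:=2^{J-j}\zeta$ and $h_j:=\sqrt{2H(u_j)/n}$. Since $H\ge H(u_j)$ on $[u_j/2,u_j]$,
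$$\sum_{j=0}^Ju_jh_j\le2\sqrt2\,I\le3I,\qquad\text{and in particular}\quad h_0\le24I/\sigma.\tag{A.1}$$

For each $j$ fix a minimal cover of $\mathcal F$ by $u_j$-brackets. Given $f\in\mathcal F$, choose in each cover a bracket containing $f$, call its lower endpoint $l_j$, and set
$$f_j:=\max(-U,l_0,\dots,l_j).$$
Then $-U\le f_0\le\dots\le f_J\le f$ and $\|f-f_j\|\le u_j$. Let $g_0:=f_0-Pf_0$, and let $g_j:=f_j-f_{j-1}$ for $j\ge1$. Because $g_j\le f-f_{j-1}$ for $j\ge1$,
$$g_0\ge-2U,\quad\|g_0\|\le\operatorname{sd}(f)+u_0;\qquad g_j\ge0,\quad\|g_j\|\le2u_j\quad(j\ge1).$$
As $f$ varies, $g_j$ ranges over at most $\prod_{i\le j}e^{H(u_i)}=\exp\big(\tfrac n2\sum_{i\le j}h_i^2\big)$ functions.

*Step 2 (union bound).* Put
$$t_j:=\sqrt{t^2+2(j-1)(\ln2)/n},\qquad w_j:=t_j+\sum_{i\le j}h_i.$$
Apply Lemma A.1, with $w_j$ in place of $t$, to every possible $g_j$. Take $B=2U$ for $j=0$ and $B=0$ for $j\ge1$. Since $w_j^2\ge t_j^2+\sum_{i\le j}h_i^2$, the total failure probability is at most
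$$\sum_{j\ge0}e^{-nt_j^2/2}=e^{-nt^2/2}\sum_{j\ge0}2^{1-j}=4e^{-nt^2/2}.$$
Also $\nu(f-f_J)\le P(f-f_J)\le\zeta$, because $f-f_J\ge0$. Outside the failure event, every $f\in\mathcal F$ therefore satisfies
$$\nu(f)=\sum_{j=0}^J\nu(g_j)+\nu(f-f_J)\le\operatorname{sd}(f)\,w_0+\frac{Uw_0^2}3+2\sum_{j=0}^Ju_jw_j+\zeta .$$

*Step 3 (summation).* By (A.1), $w_0\le t+h_0\le w$. The weights $2^{-j-1}$, $j\ge0$, form a probability distribution with mean one, so Jensen's inequality gives $\sum_{j\ge0}2^{-j-1}t_j\le t$. Using also $\sum_{j=i}^Ju_j\le2u_i$ and (A.1),
$$2\sum_{j=0}^Ju_jw_j\le4u_0t+4\sum_{i=0}^Ju_ih_i\le\sigma t+12I\le\sigma w.\qquad∎$$

#### A.2.3 Proof of Theorem 3.1

Let $f_\theta:=\ell(\theta,\cdot)-\ell(\theta_Q,\cdot)$. These functions are $2\beta$-Lipschitz and satisfy $|f_\theta|\le U$. The class $\mathcal F:=\{f_\theta:\theta\in\Theta\}$ is a nonrandom translate of $\mathcal L$, so it satisfies (1). Let $\nu_b$ be the process $\nu$ of block $b$, and put
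$$S:=\bigcap_k\{W_1(\widetilde F_k,F_k)\le\tau_k\},\qquad x:=\frac{(1-\gamma)N\varepsilon}{c_{d'}}.$$
Call $\theta\in\Theta$ *bad* if $s(\theta):=\rho(\theta,\theta_0)/(c_e\varepsilon)\ge1$. We may assume that a bad rule exists.

*Step 1 (mean and variance).* Work on $S$, fix a bad $\theta$, and write $f=f_\theta$ and $s=s(\theta)$. Since $Qf\ge sc_e\varepsilon-\varepsilon$,
$$\begin{aligned}
\sum_b\frac{n_b}NP_bf&=Qf+\sum_k(\widetilde a_k-q_k)F_kf+\frac mN\sum_ka_k(\widetilde F_k-F_k)f\\
&\ge sc_e\varepsilon-\varepsilon-UD-2\beta G\;\ge\;sc_e\varepsilon-(c_e-1)\varepsilon\;\ge\;s\varepsilon .
\end{aligned}\tag{A.2}$$

The function $\varphi:=(f-Ff)^2$ is $8U\beta$-Lipschitz. By Assumption 3.4,
$$F\varphi=\operatorname{Var}_Ff\le2c_v\rho(\theta,\theta_0)+2c_v\rho(\theta_Q,\theta_0)\le4c_vc_es\varepsilon .$$
By Assumption 3.3, the numbers $F_k\varphi$ lie within $4U\beta M$ of a common value. As $\sum_k(a_k-\pi_k)=0$,
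$$\widetilde F\varphi-F\varphi=\sum_ka_k(\widetilde F_k-F_k)\varphi+\sum_k(a_k-\pi_k)F_k\varphi\le8U\beta\Big(\frac NmG+A\Big).$$
Since $\operatorname{Var}_{\widetilde F}f\le\widetilde F\varphi$, both blocks satisfy
$$\operatorname{Var}_{P_b}f\le sV\varepsilon=s\sigma^2.\tag{A.3}$$

*Step 2 (deviation in one block).* Fix $b$, and condition on $Z^{(n)}$ if $b=\mathrm{syn}$. We claim that, outside an event of probability at most $4e^{-x}$,
$$\nu_b(f)\le\Big(1-\frac\gamma{100}\Big)s\eta_b\qquad\text{for all }f\in\mathcal F\text{ and }s\ge1\text{ with }\operatorname{Var}_{P_b}f\le s\sigma^2.\tag{A.4}$$
Condition (2) and $V\ge8c_v$ give $U\eta_b\le\gamma c_v\varepsilon\le\gamma\sigma^2/8$. If $\eta_b>\sigma$, then $\nu_b(f)\le2U\le\eta_b/4$, and the claim holds surely.

If $\eta_b\le\sigma$, apply Lemma 3.1 to the block with
$$\zeta:=\frac{\gamma\eta_b}4,\qquad t:=\Big(1-\frac\gamma2\Big)\frac{\eta_b}{2\sigma}.$$
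By (1), $I\le\gamma\eta_b/210$. Hence
$$2\sigma w\le\Big(1-\frac\gamma2+\frac{8\gamma}{35}\Big)\eta_b\le\eta_b,\qquad\frac{Uw^2}3\le\frac{U\eta_b^2}{12\sigma^2}\le\frac{\gamma\eta_b}{96}.$$
Since $\operatorname{sd}(f)+\sigma\le2s\sigma$, the lemma yields
$$\nu_b(f)\le\Big(1-\frac\gamma2+\frac{8\gamma}{35}+\frac\gamma{96}+\frac\gamma4\Big)s\eta_b\le\Big(1-\frac\gamma{100}\Big)s\eta_b .$$
Finally, $(1-\gamma/2)^2\ge1-\gamma$ and $c_{d'}\ge8n_bV/(\lambda_b^2N)$, so the exponent in the lemma satisfies
$$\frac{n_bt^2}2\ge(1-\gamma)\frac{\lambda_b^2N^2\varepsilon}{8n_bV}\ge x .$$
This proves the claim.

*Step 3 (conclusion).* Let $T:=\inf_{\theta\text{ bad}}\,[L_{m,n}(\theta)-L_{m,n}(\theta_Q)]$. It is an infimum of uniformly bounded, uniformly Lipschitz functions of the observations, and is therefore measurable. If $\widehat\theta$ is bad, then $T\le0$.

Suppose that $S$ occurs and that (A.4) holds in both blocks. By (A.2) and (A.3), every bad $\theta$ satisfies
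$$L_{m,n}(\theta)-L_{m,n}(\theta_Q)=\sum_b\frac{n_b}N\big[P_bf_\theta-\nu_b(f_\theta)\big]\ge s(\theta)\,\varepsilon\Big[1-\Big(1-\frac\gamma{100}\Big)\sum_b\lambda_b\Big]\ge\frac{\gamma\varepsilon}{100},$$
so $T>0$.

Both $S$ and the exceptional event of the real block are determined by $Z^{(n)}$. For almost every $Z^{(n)}$ in $S$ and outside that event, Step 2 for the synthetic block gives $\mathbb P(T\le0\mid Z^{(n)})\le4e^{-x}$. Thus
$$\mathbb P(T\le0)\le\mathbb P(S^c)+4e^{-x}+4e^{-x},$$
and Assumption 3.5 bounds $\mathbb P(S^c)$ by $\sum_k\exp(-c_g\pi_kn\tau_k)$. ∎
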